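# GAP-FREE ANYTIME-VALID CLASSIFICATION TESTING WITH UNCALIBRATED 2PL ITEMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A gap-free classification test certifies on which side of a cutoff an examinee lies, however small the distance $\delta$ to the cutoff. Existing gap-free tests for the two-parameter logistic model need the exact parameters of every item. We show that these parameters are unnecessary if each item is also answered by a small reference panel, whose abilities are themselves unknown. Our test has finite-sample directional error control for every panel and every predictable sequence of unknown items in a compact range. For almost every panel drawn from a density, it has finite mean length at every nonzero gap and attains Farrell's iterated-logarithm bound with the exact constant of the known-item problem. With a screening step, it matches to first order a tester who knows the entire bank and selects items optimally. The panel needs only $O(\log\log(1/\delta))$ members. This order is necessary, and almost every fixed panel forces an indifference region.

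## 1 INTRODUCTION

Computerized classification testing (CCT) administers items until it can place an examinee above or below a cutoff. The classical procedure gives no error guarantee inside an indifference region around that cutoff (Reckase, 1983). Anonymous (2026) removed this region under the two-parameter logistic (2PL) model. Their tests control both directional errors at every ability. Their mixture rule uses $O(\delta^{-2}\log\log(1/\delta))$ cutoff-centered items on average, the optimal worst-scale order (Farrell, 1964).

Those guarantees require exact item parameters. In practice the parameters are estimated, and the estimation error distorts adaptive tests (van der Linden & Glas, 2000). An indifference region can absorb a small error. A gap-free test accumulates evidence over arbitrarily many items, so any systematic error overwhelms the signal from examinees sufficiently near the cutoff. Anonymous (2026) lists calibration-robust evidence first among its open directions. The underlying question is whether gap-free testing is possible at all when items must be learned from data, and at what cost.

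The usual calculations are discouraging. An item answered by $m$ calibration examinees has estimation error of order $m^{-1/2}$. Plug-in scores typically retain a bias of order $m^{-1}$, which does not average out across items (Neyman & Scott, 1948; Hahn & Newey, 2004). This suggests that $m$ must be a power of $1/\delta$. We show that the correct order is $\log\log(1/\delta)$, and that at this order the examinee loses nothing asymptotically. Our contributions are:

- a CCT with finite-sample, time-uniform error control that is given neither the item parameters nor the panel's abilities;
- a proof that this test is gap-free and attains the exact known-item constant under every predictable item policy;
- an item-screening version whose length matches that of an optimal tester with a fully known bank; and
- an impossibility theorem for fixed panels, which shows that our panel size has the optimal order.

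The closest precedents outside CCT eliminate incidental parameters by exact conditioning (Andersen, 1970; Dano et al., 2025) or by approximate moment conditions (Dhaene & Weidner, 2023). Exact conditioning yields no information here, because the sufficient statistic for an item generically determines the whole response pattern. Our main technical point is that slowly varying functions of that statistic reveal almost nothing about any one response. Removing only those functions eliminates the item parameters to very high accuracy and preserves nearly all the information. Appendix A gives the detailed comparison.

The claims rest on different assumptions. Error control needs only the 2PL model and known bounds on its parameters. Efficiency also needs a panel recruited from a density, and is a first-order statement as $\delta\downarrow0$. We report no experiments.

## 2 PROBLEM SETUP

Fix $A\ge2$. An item has an unknown parameter $\xi=(a,b)\in\Xi=[1/A,A]\times[-A,A]$. A person of ability $x$ answers it correctly with probability $p_\xi(x)=\sigma(ax+b)$, where $\sigma(z)=(1+e^{-z})^{-1}$. Thus $a$ is the discrimination and $-b/a$ the difficulty.

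The examinee has ability $\theta\in[-A,A]$. Reference examinees are recruited in order and have abilities $x_1,x_2,\ldots\in[-A,A]$. The first two fix the origin and unit of the scale, and the others are unknown. The first $m$ abilities therefore lie in
$$\mathcal X_m=\{x\in[-A,A]^m:x_1=0,\ x_2=1\}.$$
The cutoff is $\theta_c=\Gamma(x_1,\ldots,x_{m_0})$ for a known Lipschitz function $\Gamma:\mathcal X_{m_0}\to(-A,A)$. It may be a fixed number or a summary of a norming group. We apply $\Gamma$ to longer vectors through their first $m_0$ coordinates, and put $\delta=|\theta-\theta_c|$.

In round $t$, the examinee and the current panel each answer a new item $\xi_t$ once. Between rounds the panel may answer further items alone. Responses to an item are independent given its parameter and the past.

Items are *predictable*. Their parameters may depend on earlier responses and on side information, such as pilot data, but not on the responses they are about to receive. We write $\mathcal F_{t-1}$ for everything determined before the responses of round $t$. The item policy depends on $\theta$ only through the examinee's responses. Our decision rules see only responses.

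A test stops after $\tau\le\infty$ rounds and, if $\tau<\infty$, returns $H_0$ ("fail") or $H_1$ ("pass"). Given $\alpha_0+\alpha_1<1$, we require
$$\sup_{\theta\ge\theta_c}\Pr_\theta(\text{return }H_0)\le\alpha_0,\qquad \sup_{\theta\le\theta_c}\Pr_\theta(\text{return }H_1)\le\alpha_1 \tag{1}$$
for every panel $x$ and every predictable item sequence. Put $s_0=-1$ and $s_1=1$.

Test length is measured by $\tau$ or by the Fisher information $V_\tau$ that the same items would supply if they were known:
$$V_t=\sum_{s\le t}I_{\xi_s},\qquad I_\xi=a^2p_\xi(\theta_c)(1-p_\xi(\theta_c)).$$
We also write $q=\Pr_{\theta_c}(\tau=\infty)$. By (1), $q\ge1-\alpha_0-\alpha_1$.

The stopping-time results use one further assumption. All probabilities remain conditional on the realized panel.

**Assumption R.** The abilities $x_i$, $i>m_0$, are independent draws from an unknown density on $[-A,A]$.

Finally, persons with ability vector $v$ produce the response pattern $y$ with probability
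$$P_{v,\xi}(y)=\frac{\exp(bK(y)+aT(y))}{Z_v(\xi)},\qquad K(y)=\sum_iy_i,\quad T(y)=\sum_iv_iy_i, \tag{2}$$
where $Z_v(\xi)$ is the normalizing constant. The corresponding expectation is $\mathbb E_{v,\xi}$.

## 3 A FIXED PANEL FORCES AN INDIFFERENCE REGION

A *relation* of a vector $v$ is a nonzero $w$ with entries in $\{-1,0,1\}$ such that $\sum w_i=\sum w_iv_i=0$. Relations are exactly what allows conditioning on $(K,T)$ to eliminate $\xi$ (Dano et al., 2025). For $m_0=2$, the vector $(\theta_c,0,1)$ has no relation unless $\theta_c\in\{0,1\}$. Without relations, no method can be gap-free with a fixed panel.

**Theorem 3.1 (Unavoidable indifference region).** *Let Assumption R hold with a bounded density, and suppose $(\theta_c,x_1,\ldots,x_{m_0})$ has no relation. Let items be i.i.d. from a law $\mu$ whose density is bounded below on some rectangle in $\Xi$. For almost every panel there are numbers $\Delta_m>0$, $m\ge m_0$, with*
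$$\Delta_m\ge\exp(-C\sqrt m\,2^m)\quad\text{for all large }m, \tag{3}$$
*such that the following holds. If $\delta\le\Delta_m$, every rule satisfying (1) has probability at most $\alpha_0+\alpha_1$ of stopping with at most $m$ references recruited. This remains true if the rule is told the panel's abilities.*

Appendix B.1 constructs a second item distribution under which an examinee exactly at the cutoff produces data with the same law. More items and better item selection therefore cannot help.

By (3), resolving a gap $\delta$ requires at least $(1-o(1))\log_2\log(1/\delta)$ references. The next section shows that a constant multiple of this number gives full efficiency.

## 4 A CALIBRATION-FREE GAP-FREE CCT

If the item were known, the locally optimal score would be $a(Y_0-p_\xi(\theta_c))$, where $Y_0$ is the examinee's response. We construct a substitute whose mean is almost zero for all items simultaneously.

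**Item scores.** Fix $v=(v_0,\ldots,v_m)$, where $v_0$ represents the cutoff, and an integer $D\ge1$. Sort the patterns $y\in\{0,1\}^{m+1}$ into *bins* according to $(K,\lfloor T\rfloor)$. Let $\mathcal H$ be the space of functions that on each bin are polynomials in $T$ of degree at most $D$. Let $u$ solve
$$\min_u\sum_y(y_0-u(y))^2\quad\text{subject to}\quad |u|\le2,\qquad \sum_yu(y)f(y)=0\ \text{ for all }f\in\mathcal H. \tag{4}$$
On each bin, let $\hat\xi=(\hat a,\hat b)$ minimize $\|(K,\lfloor T\rfloor)-\mathbb E_{v,\xi}(K,T)\|$ over $\xi\in\Xi$. The score is
$$g_{v,D}=\hat a\,u. \tag{5}$$

**Linking the panel.** The score needs the panel's abilities. We learn them from $n$ further uncalibrated items, on which the first $m$ references give patterns $Y^{(1)},\ldots,Y^{(n)}$.

For $l\ge0$ and $z\in\mathbb Z^m$, consider the cell $\{x'\in\mathcal X_m:\lfloor2^lx'\rfloor=z\}$. Empty cells are omitted throughout. Let $\mathcal P_{l,z}$ be the closed convex hull of the laws $P_{x',\xi}$ with $x'$ in this cell and $\xi\in\Xi$.

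Write $H^2(P,Q)=1-\sum_y\sqrt{P(y)Q(y)}$. Choose a pair $(P^*,Q^*)\in\mathcal P_{l,z}\times\mathcal P_{l,z'}$ minimizing $H$, call the minimum $h_{l,z,z'}$, and set
$$R_{l,z,z'}=\prod_{s=1}^n\sqrt{P^*(Y^{(s)})/Q^*(Y^{(s)})}.$$
With $w_l=6/(\pi^2(l+1)^2)$ and $\varpi(z)=3^{-m}2^{-\|z\|_1}$, define
$$M(x')=\sum_{l\ge0}w_l\sum_z\varpi(z-\lfloor2^lx'\rfloor)\,R_{l,z,\lfloor2^lx'\rfloor},$$
$$\mathcal C=\{x'\in\mathcal X_m:M(x')\le\max(1/\eta,\ 2\inf M)\}. \tag{6}$$
This is a nonempty confidence set with error level $\eta$.

**Accumulating evidence.** Let $F$ be the law of $S/(8A)$, where $S$ has the density $[s\log(1/s)(\log\log(1/s))^2]^{-1}$ on $(0,e^{-e})$ used by Robbins & Siegmund (1970).

**Algorithm 1: Calibration-free gap-free CCT**

Input: cutoff function $\Gamma$, levels $\alpha_0,\alpha_1$, panel sizes $m_j\ge m_0$, predictable item policy.

For epochs $j=0,1,\ldots$:

1. Give $m_j^32^j$ items to the first $m_j$ references. Form $\mathcal C_j$ by (6) at level $\eta_j=w_j\min(\alpha_0,\alpha_1)/2$.
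2. Choose $\hat x\in\mathcal C_j$. Put $\hat v=(\Gamma(\hat x),\hat x)$ and $g_j=g_{\hat v,j+1}$.
3. Put $B_j=\max\{0,\sup s_\beta\mathbb E_{(\theta',x'),\xi}\,g_j\}$. The supremum is over $\beta\in\{0,1\}$, $x'\in\mathcal C_j$, $\xi\in\Xi$ and $\theta'\in[-A,A]$ with $s_\beta(\theta'-\Gamma(x'))\le0$.
4. For $t=2^j,\ldots,2^{j+1}-1$, observe the joint pattern $Y_t$ of the examinee and panel. For each $\beta$, update
$$X_{\beta,t}=s_\beta g_j(Y_t)-B_j,\qquad S_{\beta,t}=\int\prod_{s\le t}(1+\lambda X_{\beta,s})\,dF(\lambda).$$
 Stop and return $H_\beta$ if $S_{\beta,t}\ge2/\alpha_\beta$, breaking ties toward $H_1$.

**Proposition 4.1 (Anytime validity).** *Algorithm 1 satisfies (1) for every choice of panel sizes. Assumption R is not needed.*

**Theorem 4.2 (Known-item efficiency without known items).** *Under Assumption R there is a constant $\gamma_0$, depending only on $A$ and the panel density, with the following property. Suppose*
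$$\gamma_0\log j\le m_j\le j/2\quad\text{for all large }j. \tag{7}$$
*Then, for almost every panel and every predictable item policy, Algorithm 1 has $\mathbb E_\theta\tau<\infty$ at every $\theta\ne\theta_c$. On each side of the cutoff,*
$$\limsup_{\delta\downarrow0}\frac{\delta^2\,\mathbb E_{\theta_c\pm\delta}V_\tau}{\log\log(1/\delta)}\le2q. \tag{8}$$

**Proof idea and interpretation.** Within a bin, the likelihood depends on the pattern only through $e^{aT}$. Polynomials approximate this function rapidly, so the score has bias $O(2^{-D})$ for every item. Degree $D\asymp\log(1/\delta)$ makes that bias negligible.

The danger is that so many constraints in (4) leave no signal. For a typical panel, however, the values of $T$ behave like a continuum down to scales exponentially small in $m$. The constraints therefore cost almost nothing until $D$ is exponentially large in $m$. The same fact shows that the panel can be linked at the parametric rate.

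With $m_j=m_0+\lceil\gamma_0\log(j+1)\rceil$, the first $t$ rounds use $O(\log\log t)$ references and $O(t(\log\log t)^4)$ reference responses. By (8) and Markov's inequality, the test recruits $O(\log\log(1/\delta))$ references with probability tending to one. This matches Theorem 3.1. Letting $m_j/\log j\to\infty$ slowly avoids the need to know $\gamma_0$.

Knowing the items cannot improve (8).

**Proposition 4.3 (Known-item lower bound).** *Fix the panel and any predictable item policy. Consider a rule that may use $x$ and all item parameters, and that satisfies the two inequalities in (1) for this panel and policy. On each side, the limit superior in (8) is at least $2q$, where $q$ is that rule's probability of never stopping at the cutoff.*

Thus (8) is an equality. For identical cutoff-centered items, $V_\tau=a^2\tau/4$, and Algorithm 1 attains Farrell's constant $8q$ as stated in Anonymous (2026).

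A tester who knows the bank can also choose better items. That advantage disappears as well.

**Corollary 4.4 (Matching a fully known bank).** *Let the bank be an unlimited i.i.d. supply from any law $\mu$ on $\Xi$, and put $I^*=\operatorname{ess\,sup}_\mu I_\xi$. Under Assumption R, for almost every panel and on each side,*
$$\inf_{\text{valid rules}}\ \limsup_{\delta\downarrow0}\frac{\delta^2\,\mathbb E_{\theta_c\pm\delta}\tau}{\log\log(1/\delta)}=\frac{2(1-\alpha_0-\alpha_1)}{I^*}. \tag{9}$$
*The infimum is the same for adaptive rules that know $x$ and every item parameter as for rules that see only responses. It is approached by rules that do not depend on $\mu$ and use $O(\log\log t)$ references through round $t$.*

## 5 CONCLUSION

Known item parameters are not needed for gap-free testing under the 2PL model. A panel of order $\log\log(1/\delta)$ is necessary in general, and it suffices for exact validity together with the first-order test length of a fully known bank.

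The results still assume a correct 2PL form, conditional independence, stable abilities and known parameter bounds. The references answer more items than the examinee does. Convergence on the iterated-logarithm scale is slow, and we do not give an efficient implementation of the linking step. Finite-sample performance, sparse calibration designs and models with guessing remain open.

## A RELATED WORK

### A.1 Sequential classification

The error criterion and the use of multiscale mixtures for CCT come from Anonymous (2026). That paper obtains the optimal order with known items and leaves the sharp constant under general item selection open. Proposition 4.3 extends Farrell's bound by a change of measure over disjoint time windows, in the spirit of Chen & Li (2015). We use it as the benchmark for Theorem 4.2.

### A.2 Incidental parameters

Our setting is a logistic panel model in which items are the units. Each unit has its own intercept and slope, and the covariates $x_i$ are unobserved.

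Conditional likelihood and functional differencing give exact moment conditions when these exist (Andersen, 1970; Bonhomme, 2012; Dano et al., 2025). Honoré & Kyriazidou (2000) use kernel weights when exact conditioning is unavailable. Dhaene & Weidner (2023) construct approximate moment conditions by iterated bias correction. Beyhum et al. (2026) study average effects, including binary models with random slopes on observed covariates. Our score belongs to this family of ideas.

With unobserved factors, Chen et al. (2021) correct the leading bias when both dimensions grow at comparable rates. With the roles of persons and items reversed, Cui & Xu (2026) bound the identification ambiguity from $p$ items by $C\exp(-c\log^2p)$. To our knowledge, none of these results gives finite-sample time-uniform validity, or known-item efficiency with an unknown panel of iterated-logarithmic size.

### A.3 Proof techniques

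The perturbation of a mixing law in Theorem 3.1 follows Chamberlain (2010). The Laplace representation of pattern probabilities appears in Cressie & Holland (1983). Tests between convex hulls, combined over local nets, are due to Le Cam (1973) and Birgé (1983). Lemma C.1 uses classical Fourier smoothing under an empirical form of Cramér's condition.

## B PROOFS

**Roadmap.** Appendix B.1 proves the impossibility theorem and B.2 proves validity. Appendices B.3 and B.4 analyze the scores and the linking step. Appendix B.5 proves Theorem 4.2, and B.6 proves the two optimality statements. Appendix C contains the Fourier estimate used in B.3 and B.4.

Norms are Euclidean unless marked. Call $v\in[-A,A]^d$ *$(\kappa,\Omega)$-spread* if
$$\Big|\frac1d\sum_ie^{\mathrm i\omega v_i}\Big|\le1-\kappa\qquad\text{for }1\le|\omega|\le\Omega.$$
Positive constants $c,C$ may change between lines. They depend only on $A$, $\kappa$ and $\Gamma$, and in B.1 also on $\mu$ and the density bound. The constant $c_1$ is the one in Lemma C.1.

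All success probabilities lie in $[c,1-c]$, so $c\le I_\xi\le C$. Subadditivity of $H^2$ over products gives
$$\mathrm{TV}(P_{v,\xi},P_{v',\xi})\le\sqrt2\,H(P_{v,\xi},P_{v',\xi})\le C\|v-v'\|. \tag{10}$$

### B.1 The fixed-panel obstruction

*Proof of Theorem 3.1.* Put $v=(\theta_c,x_1,\ldots,x_m)$. Two distinct patterns with the same $K$ differ by a nonzero $w\in\{-1,0,1\}^{m+1}$ with $\sum w_i=0$.

If $w$ is supported on $\{0,\ldots,m_0\}$, then $|\langle w,v\rangle|$ exceeds a fixed positive number by hypothesis. Otherwise the density bound gives $\Pr(|\langle w,v\rangle|<6^{-m})\le C6^{-m}$. A union bound and Borel–Cantelli show that, almost surely for all large $m$, patterns with equal $K$ have values of $T$ at least $6^{-m}$ apart. In particular, these values are distinct for every $m$.

We next construct functions dual to exponentials. Let $\mathcal T\subset[-Cm,Cm]$ consist of $N$ points with spacing at least $\gamma\in(0,1]$. Let $J\subset[-A,A]$ be a fixed interval. Let $\varphi$ be a probability density supported on $J$ that is a convolution of $N+1$ uniform densities of equal width. Then
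$$\|\varphi^{(i)}\|_\infty\le(2(N+1)/|J|)^{i+1}\qquad(i<N).$$
For $t\in\mathcal T$, put
$$\zeta_t=\Big(\int e^{at}\varphi(a)\,da\Big)^{-1}\prod_{s\in\mathcal T\setminus\{t\}}\frac{-\partial-s}{t-s}\;\varphi,$$
where $\partial$ denotes differentiation. Integration by parts and the derivative bounds give
$$\int e^{as}\zeta_t(a)\,da=\mathbf 1\{s=t\}\quad(s\in\mathcal T),\qquad \|\zeta_t\|_\infty\le e^{Cm}\big(C(N+m)/\gamma\big)^N.$$

Apply this in the variable $b$ to the nodes $0,\ldots,m+1$. For each value of $K$, apply it in the variable $a$ to the corresponding values of $T$, of which there are at most $C2^m/\sqrt m$. Taking products gives bounded functions $\zeta_y(a,b)$, supported on the given rectangle, with
$$\iint e^{bK(y')+aT(y')}\zeta_y(a,b)\,da\,db=\mathbf 1\{y'=y\}.$$
For large $m$, we have $\|\zeta_y\|_\infty\le\exp(C\sqrt m\,2^m)$.

Let $v_\theta=(\theta,x_1,\ldots,x_m)$ and $e(y)=\int[P_{v_\theta,\xi}(y)-P_{v,\xi}(y)]\,d\mu$, so that $|e(y)|\le C\delta$. Define
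$$d\nu=d\mu+Z_v(a,b)\sum_ye(y)\zeta_y(a,b)\,da\,db.$$
By (2), $\int P_{v,\xi}\,d\nu=\int P_{v_\theta,\xi}\,d\mu$. Summing over patterns shows that $\nu$ has mass one. Since $Z_v\le e^{Cm}$, the measure $\nu$ is nonnegative for $\delta\le\Delta_m$, for some $\Delta_m>0$ satisfying (3).

The whole response array of the examinee and the first $m$ references therefore has the same law under $(\theta,\mu)$ as under $(\theta_c,\nu)$. Under the latter, (1) bounds the probability of stopping by $\alpha_0+\alpha_1$. □

### B.2 Anytime validity

**Lemma B.1 (Le Cam–Birgé tests).** *Condition on the history before a linking batch. If $\lfloor2^lx\rfloor=z'$, then $\mathbb ER_{l,z,z'}\le1$. If $\lfloor2^lx\rfloor=z$, then $\mathbb ER_{l,z,z'}^{-1}\le\exp(-nh_{l,z,z'}^2)$.*

*Proof.* Both hulls are compact and consist of strictly positive laws. The pair $(P^*,Q^*)$ maximizes $\sum\sqrt{PQ}$, with value $1-h^2$. Differentiating from $P^*$ toward any $P\in\mathcal P_{l,z}$ gives $\mathbb E_P\sqrt{Q^*/P^*}\le1-h^2$. Likewise $\mathbb E_Q\sqrt{P^*/Q^*}\le1-h^2$ for $Q\in\mathcal P_{l,z'}$. By predictability, the conditional law of each pattern lies in the hull of the true cell. Iterated conditioning proves both claims. □

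*Proof of Proposition 4.1.* The weights $w_l$ and $\varpi(z)$ each sum to one. Lemma B.1 therefore gives $\mathbb EM(x)\le1$, and hence $\Pr(x\notin\mathcal C_j)\le\eta_j$. The probability that any confidence set misses $x$ is at most $\min(\alpha_0,\alpha_1)/2$.

We have $|g_j|\le2A$ and $0\le B_j\le2A$, so each factor $1+\lambda X_{\beta,t}$ lies in $[1/2,3/2]$. Suppose $s_\beta(\theta-\theta_c)\le0$. In an epoch with $x\in\mathcal C_j$, the definition of $B_j$ gives $\mathbb E[X_{\beta,t}\mid\mathcal F_{t-1}]\le0$.

Freeze $S_{\beta,t}$ just before the first epoch whose confidence set misses $x$. The freezing is predictable, so the frozen process is a nonnegative supermartingale starting at one. By Ville's inequality it reaches $2/\alpha_\beta$ with probability at most $\alpha_\beta/2$. Adding the two probabilities proves (1). □

### B.3 Bias and efficiency of the scores

**Lemma B.2 (Score accuracy).** *Let $v\in[-A,A]^d$ and $g=g_{v,D}$. For every $\xi=(a,b)\in\Xi$,*
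$$|\mathbb E_{v,\xi}\,g|\le C2^{-D}.$$
*If $v$ is $(\kappa,\Omega)$-spread and $2\le\Omega\le e^{c_1d}$, then also*
$$\mathbb E_{v,\xi}\big[g-a(Y_0-p_\xi(v_0))\big]^2\le C\varepsilon,\qquad \varepsilon=(1/d+D/\Omega)^{1/6}.$$

*Proof.* Put $\{T\}=T-\lfloor T\rfloor$, and write $P_{v,\xi}(y)=\vartheta(y)e^{a\{T(y)\}}$. The weight $\vartheta$ is constant on bins and lies between $e^{-A}P_{v,\xi}$ and $P_{v,\xi}$. In this proof, inner products and norms of functions use the weight $\vartheta$.

Because $\hat a$ and $\vartheta$ are constant on bins, $g$ is orthogonal to $\mathcal H$. Subtracting the degree-$D$ Taylor polynomial of $e^{a\{T\}}$ gives
$$|\mathbb Eg|\le 2A\,e^A\frac{A^{D+1}}{(D+1)!}\le C2^{-D}.$$

For the second claim, let $U=y_0-p_\xi(v_0)$. Problem (4) separates over bins, and feasible functions are orthogonal to constants. Hence $u$ also minimizes $\|U-u\|_2$ over the feasible set. It suffices to exhibit one feasible function near $U$.

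Linear-programming duality gives
$$\min\{\|h\|_1:|h|\le1,\ U-h\perp\mathcal H\}=\sup_{f\in\mathcal H}\big[\langle U,f\rangle-\|(|f|-1)_+\|_1\big]. \tag{11}$$
The primal problem is feasible, with $h=U$. Let $\bar f$ be $f$ clipped to $[-1,1]$. Since $|U|\le1$, the bracket is at most
$$\langle U,\bar f\rangle=\mathbb E\big[Ue^{-a\{T\}}\bar f\big].$$
The multiplier of $U$ is a function of $(K,T)$ bounded by one, with variation at most $CD$ on every unit interval.

Write $U=W+L$, where $L$ is the linear regression of $U$ on the centered pair $(K,T)$. By Lemma C.1(a), $\mathbb EL^2\le C/d$. The residual $W$ is a centered linear statistic uncorrelated with $K$ and $T$. Its variance is at most $1/4$, so its coefficient vector has norm at most $C$. Lemma C.1(b) now bounds (11) by $C\varepsilon$.

For a minimizer $h$, the function $U-h$ is feasible in (4). Therefore
$$\mathbb E(u-U)^2\le e^A\|h\|_2^2\le e^A\|h\|_1\le C\varepsilon.$$

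Finally, the map $(b,a)\mapsto\mathbb E_{v,\xi}(K,T)$ has Jacobian $\operatorname{Cov}(K,T)\succeq cd\,\mathrm{Id}$ on a convex set. By the definition of $\hat\xi$,
$$\|\hat\xi-\xi\|\le\frac Cd\,\big\|(K,\lfloor T\rfloor)-\mathbb E_{v,\xi}(K,T)\big\|,\qquad\text{so}\qquad \mathbb E\|\hat\xi-\xi\|^2\le\frac Cd. \tag{12}$$
The identity $g-aU=\hat a(u-U)+(\hat a-a)U$ completes the proof. □

### B.4 Accuracy of the linking step

The next lemma shows that a change in the item distribution cannot conceal a change in the panel's abilities, unless the latter is extremely small.

**Lemma B.3 (Separation of panels).** *There are constants $c_2,C_2>0$ with the following property. Let $x\in\mathcal X_m$ be $(\kappa,\Omega)$-spread, with $m\ge C_2$ and $C_2\le\Omega\le e^{c_1m}$. Let $x'\in\mathcal X_m$ satisfy $\rho:=\|x-x'\|\ge\sqrt m\,e^{-c_2\Omega}$. For all laws $\mu,\nu$ on $\Xi$,*
$$H\Big(\int P_{x,\xi}\,d\mu,\ \int P_{x',\xi}\,d\nu\Big)\ge\frac{c\rho}{\sqrt m}.$$

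*Proof.* Call the two mixtures $P$ and $Q$, and put $T=\langle x,y\rangle$. By (2),
$$\log P(y)=f_K(T),\qquad f_k(t)=\log\int e^{bk+at}Z_x(\xi)^{-1}d\mu.$$
Similarly $\log Q(y)=\tilde f_K(\langle x',y\rangle)$. The derivatives of $f_k$ and $\tilde f_k$ lie in $[1/A,A]$. Define
$$\psi_k=\tilde f_k^{-1}\circ f_k,\qquad G(y)=\langle x',y\rangle-\psi_K(T).$$
Then $|\log(P/Q)|\ge|G|/A$, and consequently
$$H^2(P,Q)=\tfrac12\mathbb E_P\big(1-\sqrt{Q/P}\big)^2\ge c\,\mathbb E_P\min(G^2,1). \tag{13}$$

**Polynomial approximation.** For real $t$, we have $f_k(t+z)-f_k(t)=\log\mathbb E^*e^{az}$ for a probability law of $a$ on $[1/A,A]$. For complex $|z|\le1/(2A)$,
$$|\mathbb E^*e^{az}-1|\le e^{1/2}-1<2/3.$$
The increment of $f_k$ is therefore holomorphic on this disc and bounded by $2$. The same holds for $\tilde f_k$ at $\psi_k(t)$, where its derivative is at least $1/A$.

By Cauchy's estimates and Rouché's theorem, the increment of $\tilde f_k$ has a holomorphic inverse, bounded by one, on a disc whose radius depends only on $A$. Hence $\psi_k(t+z)-\psi_k(t)$ is holomorphic and bounded by one on $|z|\le r_0$, with $r_0$ depending only on $A$. Taylor expansion gives, for every $D\ge1$ and every interval of length $r_0$, a polynomial of degree at most $D$ within $2^{-D}$ of $\psi_k$.

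**A residual that the polynomials cannot fit.** Fix $\xi$, work under $P_{x,\xi}$, and write $p_i=p_\xi(x_i)$. Decompose
$$x'=\gamma_1x+\gamma_2\mathbf 1+r,$$
with $r$ orthogonal to $x$ and $\mathbf 1$ for the weights $p_i(1-p_i)$. The first two coordinates give $\gamma_2=-r_1$ and $\gamma_1-1=r_1-r_2$. Thus $\rho\le C\sqrt m\,\|r\|$.

Put $W=\langle r,Y-p\rangle/\|r\|$, which is uncorrelated with $K$ and $T$. Then
$$G=\|r\|W-\chi_K(T),$$
where each $\chi_k$ differs from $\psi_k$ by an affine function. Let $\tilde\chi_k$ be its piecewise polynomial approximation. Put $\phi=-\operatorname{sign}\tilde\chi_K(T)$, with $\operatorname{sign}0=1$. Then
$$|G|\ge\phi G\ge\|r\|\,\phi W-2^{-D}. \tag{14}$$
A nonzero polynomial of degree $D$ has at most $D$ roots. So $\phi$ has variation at most $CD$ on each unit interval.

Since $\mathbb EW^2\ge c$ and $\mathbb EW^4\le C$, we have $\mathbb E|W|\ge c$. If $1/m$ and $D/\Omega$ are below a small constant, Lemma C.1(b) gives
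$$\mathbb E(\phi W)_+=\tfrac12\big(\mathbb E|W|+\mathbb E\phi W\big)\ge c.$$
The Paley–Zygmund inequality then gives $\Pr(\phi W\ge c_3)\ge c_3$ for a constant $c_3>0$.

Take the least $D\ge1$ with $2^{-D}\le c_3\|r\|/2$. Since $\|r\|\ge ce^{-c_2\Omega}$, we have $D\le C+2c_2\Omega$. The required smallness therefore holds if $c_2$ is small and $C_2$ is large.

By (14), $|G|\ge c\rho/\sqrt m$ with probability at least $c_3$. This holds for every $\xi$, and $\rho/\sqrt m\le2A$. Averaging over $\mu$ and using (13) proves the lemma. □

**Lemma B.4 (Linking radius).** *Under Assumption R there are $\kappa>0$ and $\gamma_0\ge1$ such that the following holds for almost every panel, all large $j$, and all $m$ with $\gamma_0\log j\le m\le j$.*

*(a) We have $j^2\le e^{c_1m}$, and $(x_1,\ldots,x_m)$ is $(2\kappa,j^2)$-spread.*

*(b) The set (6), built from $n=m^32^j$ items at level $\eta_j$, satisfies*
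$$\mathbb E\Big[\sup_{x'\in\mathcal C}\|x'-x\|^2\ \Big|\ \text{history before the batch}\Big]\le C2^{-j}.$$

*Proof.* (a) The characteristic function of a density is continuous, has modulus below one away from zero, and vanishes at infinity. Its modulus is therefore at most $1-3\kappa$ on $|\omega|\ge1$, for some $\kappa>0$.

At a fixed $\omega$, Hoeffding's inequality shows that the empirical characteristic function is within $\kappa/2$ of it, except with probability $Ce^{-cm}$ for large $m$. Both functions are $A$-Lipschitz. Take a union bound over a grid of spacing $\kappa/(4A)$ in $[1,e^{cm/2}]$ and apply Borel–Cantelli. Almost surely, the first $m$ abilities are $(2\kappa,e^{cm/2})$-spread for all large $m$. A sufficiently large $\gamma_0$ gives (a).

(b) Put $z_l=\lfloor2^lx\rfloor$ and
$$\Lambda=\sum_lw_l\sum_{z'}\varpi(z_l-z')\exp(nh_{l,z_l,z'}^2)\,R_{l,z_l,z'}^{-1}.$$
Lemma B.1 gives $\mathbb E\Lambda\le1$. Keep one term of $\Lambda$ and the corresponding term of $M(x')$. Simultaneously for all $x'$ and $l$, with $z'=\lfloor2^lx'\rfloor$, this gives
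$$\log M(x')\ge nh_{l,z_l,z'}^2+2\log\big(w_l\varpi(z_l-z')\big)-\log\Lambda. \tag{15}$$

Suppose $\rho=\|x'-x\|\ge2^{-j/2}$. For large $j$, Lemma B.3 applies with $\Omega=j^2$. Choose the least $l$ with $2^{-l}\le c_4\rho/m$, where $c_4$ is a small constant. The two cells then have diameter at most $c_4\rho/\sqrt m$.

By (10) and joint convexity of $H^2$, every law in the hull of either cell is within $Cc_4\rho/\sqrt m$ of an item mixture at $x$ or $x'$, respectively. For small $c_4$, Lemma B.3 therefore gives $h_{l,z_l,z'}\ge c\rho/\sqrt m$.

Also $\|z_l-z'\|_1\le2^l\sqrt m\,\rho+m\le Cm^{3/2}$. Since $l\le Cj$, we have $\log(1/w_l)\le Cm$. Hence (15) becomes
$$\log M(x')\ge cm^22^j\rho^2-Cm^{3/2}-\log\Lambda.$$

If $x'\in\mathcal C$, then $M(x')\le\max(1/\eta_j,2M(x))$, and $\log(1/\eta_j)\le Cm$ for large $j$. Thus every $x'\in\mathcal C$ satisfies
$$2^j\|x'-x\|^2\le C(1+\Lambda+M(x)).$$
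Taking conditional expectations proves (b). □

### B.5 Mean stopping time

*Proof of Theorem 4.2.* Fix a panel for which Lemma B.4 holds. Let $\beta$ index the correct side, and drop it from $X_{\beta,t}$ and $S_{\beta,t}$. Put
$$\rho_j=\sup_{x'\in\mathcal C_j}\|x'-x\|,\qquad \zeta_j=2^{-j}+\rho_j+\mathbf 1\{\rho_j>j^{-3}\}.$$
For large $j$, Lemma B.4 and Markov's inequality bound the conditional mean of $\zeta_j$, given the history before its batch, by $C2^{-j/2}$.

The event $\{\tau\ge2^j\}$ belongs to that history. Let $j(t)$ be the epoch of round $t$. For a sufficiently large power of two $N$ and every $n\ge N$,
$$\mathbb E\sum_{t=N}^{\tau\wedge n}\zeta_{j(t)}\le C\sum_j2^{j/2}\Pr(\tau\wedge n\ge2^j)\le C\sqrt{\mathbb E(\tau\wedge n)}. \tag{16}$$

**Moments of one score.** Write $o_j(1)$ for quantities tending to zero as $j\to\infty$, uniformly in $\theta$, the item and the history.

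Suppose $j$ is large and $\rho_j\le j^{-3}$. Passing from $x$ to $\hat v$ changes the empirical characteristic function by at most $j^2\rho_j+2/m_j$ on $|\omega|\le j^2$. So $\hat v$ is $(\kappa,j^2)$-spread, and Lemma B.2 applies with $D=j+1$.

For every $x'\in\mathcal C_j\cup\{x\}$, the vector $(\Gamma(x'),x')$ is within $C\rho_j$ of $\hat v$. Since $g_j$ is bounded, (10) gives
$$|\mathbb E_{(\Gamma(x'),x'),\xi}\,g_j|\le C(2^{-j}+\rho_j).$$
Since both values of the examinee's response have probability at least $c$, it also gives
$$\mathbb E_{x',\xi}\big[g_j(y_0,\cdot)-a(y_0-p_\xi(\theta_c))\big]^2=o_j(1)\qquad(y_0=0,1).$$

The mean of $g_j$ is affine in the examinee's success probability. By the last display, its slope is $a+o_j(1)>0$. The supremum defining $B_j$ can therefore be restricted to $\theta'=\Gamma(x')$, and $B_j\le C(2^{-j}+\rho_j)$.

Write $\xi_t=(a_t,b_t)$. For $t$ in epoch $j$, it follows that
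$$\begin{aligned}\mathbb E[X_t\mid\mathcal F_{t-1}]&\ge(1-o_j(1))\,a_t|p_{\xi_t}(\theta)-p_{\xi_t}(\theta_c)|-C\zeta_j,\\ \mathbb E[X_t^2\mid\mathcal F_{t-1}]&\le I_{\xi_t}+C\delta+o_j(1)+C\zeta_j.\end{aligned} \tag{17}$$
These bounds also hold when $\rho_j>j^{-3}$, because then $\zeta_j\ge1$ and $|X_t|\le4A$. Moreover,
$$a|p_\xi(\theta)-p_\xi(\theta_c)|\ge\max(c\delta,\ I_\xi\delta-C\delta^2). \tag{18}$$

**Optional stopping.** For an interval $J$ with $F(J)>0$, define
$$L_t=\frac1{F(J)}\int_J\sum_{s\le t}\log(1+\lambda X_s)\,dF(\lambda),\qquad d_t=\mathbb E[L_t-L_{t-1}\mid\mathcal F_{t-1}].$$
Jensen's inequality gives $L_t\le\log(S_t/F(J))$. Each factor is at most $3/2$, so $S_t\le3/\alpha_\beta$ for $t\le\tau$. Each factor is at least $1/2$, so $L_{N-1}\ge-N$. Therefore
$$\mathbb E\sum_{t=N}^{\tau\wedge n}d_t\le\Pr_\theta(\tau\ge N)\Big[\log\frac{3}{\alpha_\beta F(J)}+N\Big]. \tag{19}$$
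We bound $d_t$ from below using $\log(1+z)\ge z-z^2/2-|z|^3$ for $|z|\le1/2$.

**Finite mean.** Fix $\delta>0$ and take $J=[\lambda_0/2,\lambda_0]$ with $\lambda_0$ sufficiently small. By (17) and (18), $d_t\ge c\lambda_0\delta-C\zeta_{j(t)}$ for all large $t$. Equations (16) and (19) then bound $\mathbb E(\tau\wedge n)$ uniformly in $n$. Thus $\mathbb E_\theta\tau<\infty$.

**The constant.** Fix $\epsilon\in(0,1/2)$ and take $J=[(1-\epsilon)\delta,\delta]$. Put $\ell=\log\log(1/\delta)$. The density of $F$ gives $\log(1/F(J))=(1+o(1))\ell$ as $\delta\downarrow0$.

On $J$ we have $\lambda\delta-\lambda^2/2\ge(1-\epsilon^2)\delta^2/2$. So for $N$ sufficiently large and $\delta$ sufficiently small, (17) and (18) give
$$d_t\ge\tfrac12(1-\epsilon)I_{\xi_t}\delta^2-C\delta\zeta_{j(t)}\qquad(t\ge N).$$

Let $U_\delta=\delta^2\mathbb E_\theta V_\tau$, which is finite. Use (16), (19) and $\tau\le CV_\tau$, and let $n\to\infty$. We obtain
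$$\tfrac12(1-\epsilon)U_\delta\le\Pr_\theta(\tau\ge N)(1+o(1))\ell+C\sqrt{U_\delta}+CN.$$
Hence $U_\delta=O(\ell)$, and the last two terms are $o(\ell)$.

The laws of the first $N$ rounds under $\theta$ and $\theta_c$ differ by at most $CN\delta$ in total variation. Consequently
$$\limsup_{\delta\downarrow0}\frac{U_\delta}{\ell}\le\frac{2\Pr_{\theta_c}(\tau\ge N)}{1-\epsilon}.$$
Letting $N\to\infty$ and then $\epsilon\downarrow0$ proves (8). □

### B.6 Optimality and item screening

*Proof of Proposition 4.3.* Fix a side and $\epsilon\in(0,1)$. Put
$$\delta_n=n^{-n},\qquad v_n=2(1-\epsilon)\delta_n^{-2}\log n.$$
Let $P_n$ be the law at gap $\delta_n$ on that side, and $P_c$ the law at the cutoff. The events $E_n=\{v_{n-1}<V_\tau\le v_n\}$ are disjoint. So $P_c(E_n)\le1/n$ for infinitely many $n$, and we restrict attention to these $n$.

Only the examinee's responses contribute to the log-likelihood ratio of $P_n$ to $P_c$. Under $P_n$, its increments have conditional mean $\frac12I_{\xi_t}\delta_n^2(1+O(\delta_n))$ and conditional variance at most $CI_{\xi_t}\delta_n^2$.

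Since $V_t$ is predictable, we may stop at the last $t$ with $V_t\le v_n$. Up to that time the accumulated mean is at most $(1-\epsilon+o(1))\log n$, and the accumulated variance is $O(\log n)$. By Doob's inequality, the log-likelihood ratio stays below $(1-\epsilon/2)\log n$ with probability $1-o(1)$. A change of measure at $\tau$ gives
$$P_n(E_n)\le n^{1-\epsilon/2}P_c(E_n)+o(1)=o(1).$$

The event $\{V_\tau\le v_{n-1}\}$ depends on at most $Cv_{n-1}$ rounds. Their relative entropy is at most $C\delta_n^2v_{n-1}=o(1)$. By Pinsker's inequality, this event has $P_n$-probability at most $1-q+o(1)$.

Thus $\mathbb E_{P_n}V_\tau\ge(q-o(1))v_n$. Since $\log\log(1/\delta_n)\sim\log n$, letting $\epsilon\downarrow0$ proves the claim. □

*Proof of Corollary 4.4.* The lower bound follows from Proposition 4.3, together with $V_\tau\le I^*\tau$ and $q\ge1-\alpha_0-\alpha_1$.

For the upper bound, run Algorithm 1 with $m_j=m_0+\lceil\gamma_0\log(j+1)\rceil$ and the following policy.

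- In epoch $j$, link the first $2m_j$ references in a separate batch as in Lemma B.4. Choose a point of the resulting set as the estimate of their abilities and of the cutoff.
- Before each round, draw $\lceil\sqrt{m_j}\rceil$ candidate items and give them to references $m_j+1,\ldots,2m_j$ only.
- Compute $\hat\xi$ for each candidate from these responses, and administer the candidate with the largest estimated information.

This policy is predictable, so Proposition 4.1 and Theorem 4.2 apply.

By the strong law, the screening references have empirical variance bounded away from zero for large $j$. When the linking error is at most $j^{-3}$, the same holds for their estimated abilities. This gives the covariance bound used in (12). By (10) and (12), each candidate then has mean squared estimation error $O(1/m_j+j^{-3})$.

Summing over candidates shows that the largest error tends to zero in mean square. The expected information of the best candidate tends to $I^*$, and information is Lipschitz in the item parameter and the cutoff. Before screening, the conditional mean of $I_{\xi_t}$ is therefore $I^*-o_j(1)$, unless the linking error exceeds $j^{-3}$.

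The exceptional epochs are controlled exactly as in (16). For each $\epsilon>0$ and a sufficiently large $N$, we obtain
$$\mathbb EV_\tau\ge(I^*-\epsilon)(\mathbb E\tau-N)-C\sqrt{\mathbb E\tau}.$$
With (8), this bounds the limit superior in (9) by $2q/I^*\le2/I^*$.

Finally, randomize at the start. Return $H_\beta$ immediately with probability $(1-\epsilon)\alpha_\beta$, for each $\beta$. Otherwise run the preceding rule at levels $\epsilon\alpha_0,\epsilon\alpha_1$. The resulting rule satisfies (1), and its limit superior is at most
$$\frac{2[1-(1-\epsilon)(\alpha_0+\alpha_1)]}{I^*}.$$
Letting $\epsilon\downarrow0$ proves (9). □

## C TECHNICAL DECORRELATION LEMMA

**Lemma C.1.** *There is $c_1>0$, depending only on $A$ and $\kappa$, with the following property. Let $v\in[-A,A]^d$ be $(\kappa,\Omega)$-spread, where $2\le\Omega\le e^{c_1d}$. Let $Y\sim P_{v,\xi}$ with $\xi\in\Xi$, and put $p_i=\mathbb EY_i$.*

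*(a) The covariance matrix satisfies $\operatorname{Cov}(K,T)\succeq cd\,\mathrm{Id}$.*

*(b) Let $W=\sum_ir_i(Y_i-p_i)$, with $\|r\|\le1$, be uncorrelated with $K$ and $T$. Let $\phi:\mathbb Z\times\mathbb R\to[-1,1]$. Suppose each $\phi(k,\cdot)$ has variation at most $D\ge1$ on every closed unit interval. Then*
$$|\mathbb E\,W\phi(K,T)|\le C(1/d+D/\Omega)^{1/6}.$$

*Proof.* **Characteristic functions.** For $|s|\le\pi$ and $|\omega|\le\Omega$, put
$$z_i=s+\omega v_i,\qquad \Sigma=\frac1d\sum_i(1-\cos z_i),\qquad \varrho^2=s^2+\min(\omega^2,1).$$
If $|\omega|\ge1$, the spread condition gives $\Sigma\ge\kappa$. If $0<|\omega|<1$, take $n=\lceil1/|\omega|\rceil$, so that $n|\omega|\in[1,2]$. The inequality $1-\cos nz\le n^2(1-\cos z)$ then gives $\Sigma\ge\kappa\omega^2/4$.

Also $1-\cos s\le2(1-\cos z_i)+2(1-\cos\omega v_i)$. Averaging gives $cs^2\le2\Sigma+C\min(\omega^2,1)$. Together these bounds show that
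$$\Sigma\ge c\varrho^2. \tag{20}$$
Letting $(s,\omega)\to0$ along a ray yields $\sum_i(s+\omega v_i)^2\ge cd(s^2+\omega^2)$. This proves (a).

Let $\varphi_i=1-p_i+p_ie^{\mathrm iz_i}$. Then $|\varphi_i|\le\exp(-c(1-\cos z_i))$. By (20), the product of all the $\varphi_i$, or of all but one, has modulus at most $Ce^{-cd\varrho^2}$. Moreover,
$$\mathbb E\,We^{\mathrm i(sK+\omega T)}=\sum_ir_ip_i(1-p_i)(e^{\mathrm iz_i}-1)\prod_{l\ne i}\varphi_l.$$

When $\varrho$ is below a small constant, $(e^{\mathrm iz_i}-1)/\varphi_i=\mathrm iz_i+O(\varrho^2)$. The linear terms sum to zero because $W$ is uncorrelated with $K$ and $T$. Since $\sum|r_i|\le\sqrt d$,
$$|\mathbb E\,We^{\mathrm i(sK+\omega T)}|\le C\sqrt d\,\varrho^2e^{-cd\varrho^2}. \tag{21}$$
For larger $\varrho$, the same bound follows directly from the product estimate.

**Smoothed densities.** Let $Z$ be independent of $Y$, with Fejér density $(1-\cos\Omega z)/(\pi\Omega z^2)$. Its characteristic function is $(1-|\omega|/\Omega)_+$, and $\Pr(|Z|>\eta)\le C/(\Omega\eta)$.

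Let $f$ be the density of $(K,T+Z)$ on $\mathbb Z\times\mathbb R$. Let $f_W$ be the density of the signed measure $\mathbb E[W;(K,T+Z)\in\cdot\,]$. Fourier inversion, split at $|\omega|=1$, gives
$$\|f\|_\infty\le\frac Cd+C\Omega e^{-cd},\qquad \|f_W\|_\infty\le\frac C{d^{3/2}}+C\sqrt d\,\Omega e^{-cd}.$$
For sufficiently small $c_1$, it follows that
$$\|f\|_\infty\le C/d,\qquad\|f_W\|_\infty\le Cd^{-3/2}. \tag{22}$$

**Removing the smoothing.** For $L\ge1$, let $\phi_L$ equal $\phi$ on the box $|k-\mathbb EK|\le L\sqrt d$, $|t-\mathbb ET|\le L\sqrt d$, and zero elsewhere. Chebyshev's inequality and Cauchy–Schwarz give
$$|\mathbb E\,W(\phi-\phi_L)(K,T)|\le C/L.$$
The box has measure at most $CL^2d$, so (22) gives
$$|\mathbb E\,W\phi_L(K,T+Z)|\le CL^2d^{-1/2}.$$

The variations of the functions $\phi_L(k,\cdot)$ sum to at most $CL^2dD$. If $|Z|\le\eta$, then $|\phi_L(K,T)-\phi_L(K,T+Z)|$ is at most the variation of $\phi_L(K,\cdot)$ on the interval of radius $\eta$ about $T+Z$. Integrating this bound against $f$ gives
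$$\mathbb E|\phi_L(K,T)-\phi_L(K,T+Z)|\le\frac C{\Omega\eta}+CL^2D\eta.$$
With $\eta=1/(L\sqrt{D\Omega})$, the right side is at most $CL\sqrt{D/\Omega}$. The difference is bounded by two, so another application of Cauchy–Schwarz yields
$$|\mathbb E\,W\phi(K,T)|\le C\big[L^{-1}+L^2d^{-1/2}+L^{1/2}(D/\Omega)^{1/4}\big].$$

Put $\varsigma=1/d+D/\Omega$. If $\varsigma>1$, claim (b) is immediate. Otherwise take $L=\varsigma^{-1/6}$, which makes each of the three terms at most $\varsigma^{1/6}$. □
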